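# Bounding Everyone's Information Loss: Sublogarithmic Approximation for KL Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

When many predictive distributions are replaced by a few representatives, each one loses information, measured by its Kullback–Leibler divergence from its representative. We study how to choose $k$ representatives for $n$ distributions on $d$ outcomes so that no distribution loses much. Since the work of Chaudhuri and McGregor (2008), the best polynomial-time approximation ratio known for this min-max problem has been $O(\min\{\log n,\log d\})$. We obtain $O(\sqrt{\log k})$, with no assumption on the distributions.

The guarantee holds point by point. Given any individual loss targets that $k$ representatives can meet, we find $k$ representatives that meet all of them up to this factor. We also obtain an $O(\sqrt{\log k}/\varepsilon)$ approximation for every monotone norm of the losses, using $\lceil(1+\varepsilon)k\rceil$ representatives. The algorithm refines predictions with a few sampled outcomes, and then merges the refined predictions.

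## 1 Introduction

Prediction systems often have to describe many distributions with a few. Words are grouped by the contexts they predict, the values of a categorical feature by their label distributions, and data sources by the codebook they share [PTL93, DMK03]. In each case, the price of using a representative $c$ in place of the true distribution $p$ is the excess log loss $\mathrm{KL}(p\|c)$.

Formally, we are given distributions $p_1,\dots,p_n$ on $d$ outcomes, called *points*. We choose a set $C$ of $k$ arbitrary distributions, called *centers*. The *loss* of point $i$ is
$$\ell_i(C)=\min_{c\in C}\mathrm{KL}(p_i\|c).$$
Chaudhuri and McGregor [CM08] gave the first guarantees for general inputs: a ratio of $O(\log n)$ for the total loss, and $O(\min\{\log n,\log d\})$ for the maximum loss. The known hardness for the maximum is a factor of $3.32$ [ABS11]. To our knowledge, it has remained open whether the logarithmic ratio for the maximum can be beaten without assuming that probabilities are bounded away from zero.

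**Our contributions.** We show that it can, and that each point may have its own tolerance. Throughout, $2\le k\le n$.

**Theorem 1.** *There is a randomized polynomial-time algorithm that takes points $p_1,\dots,p_n$ and targets $t_1,\dots,t_n>0$, with the following guarantee. If some $k$ centers achieve $\ell_i\le t_i$ for all $i$, then with high probability it finds $k$ centers that achieve $\ell_i\le O(\sqrt{\log k})\cdot t_i$ for all $i$.*

- Theorem 1 gives an $O(\sqrt{\log k})$ approximation for the maximum loss, with $k$ centers and arbitrary weights on the points (Corollary 10). The ratio does not depend on $n$, on $d$, or on the smallest probability.
- In Section 3, we handle targets of very different sizes. A greedy scan locates the centers approximately, and leaves only a narrow range of targets unresolved in each optimal cluster.
- In Section 4, we generate candidate centers by refinement. We show that $k\,e^{O(\sqrt{\log k})}$ candidates suffice for all unresolved points, however many there are.
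- In Section 5, we merge the candidates into $k$ centers. We then extend the result to every monotone norm of the losses, using $\lceil(1+\varepsilon)k\rceil$ centers (Theorem 11). This covers the weighted total loss, and the largest average loss over a family of subpopulations.

We do not obtain a constant ratio, and we prove no matching lower bound.

### 1.1 Why refine?

This overview is informal. Two natural approaches fall short, and the reasons explain the shape of the algorithm.

**A caution against distances.** One can cluster in Hellinger distance, which is a metric, and then evaluate the result in KL divergence. Consider $2k$ distinct point masses. All pairwise distances are equal, so every partition has the same Hellinger radius up to a constant. Yet pairing the points gives loss $\log 2$, while a cluster of $k+1$ points forces loss $\log(k+1)$. A good distance bound says little about how thinly a center is spread.

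**A caution against averages.** One can find centers that work for most points, and repeat on the rest. This multiplies the number of centers by $\log n$. Merging the extra centers then adds a $\log\log n$ term to the ratio, which is not bounded in terms of $k$.

**Refinements.** Suppose that all targets equal $1$. Draw a random point, observe $j$ outcomes from it, and predict the next outcome by Bayes' rule. This predictor is calibrated, and each observation refines it. Identifying an optimal cluster takes only $\log k$ nats, so the loss falls to about $1+(\log k)/j$. Within a cluster, the observations reveal only about $j$ nats. Hence about $k\,e^{O(j)}$ of these predictions represent most points. Merging $e^{O(j)}$ of them at a time costs $O(j)$, and the two costs balance at $j=\sqrt{\log k}$.

**Perspective.** To pass from most points to all points, we use information a second time. A prediction with small loss can be improved significantly only a few times. So a short sequence of updates describes, approximately, which candidates suit a given point. A union bound over these descriptions replaces the union bound over points.

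**Organization.** Section 2 fixes notation. Sections 3, 4 and 5 give the three stages of the algorithm. Section 6 discusses what remains open.

### 1.2 Related Works

The closest work is [CM08], which introduced the use of Hellinger geometry for worst-case KL clustering. For the total loss, approximation schemes are known when $k$ is fixed and probabilities are bounded away from zero [ABS10], and the general problem is APX-hard [CL18]. The entropy impurity objective adds the entropies of the points to the total loss. It has an $O(\log^2\min\{k,d\})$ approximation [CLM19]. In metric spaces, individual targets were studied by Plesník [Ple87], whose scan by increasing radius we adapt, and norm objectives by Chakrabarty and Swamy [CS19].

Several ingredients are established techniques. Refinements of calibrated predictors are due to DeGroot and Fienberg [DF81]. We measure such predictors by their entropic information loss, as in Garg, Kim and Reingold [GKR19]. Bounding a Bayesian prediction at a random time by the chain rule is the progressive mixture argument [YB99], and a similar idea underlies correlation rounding [RT12].

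Reweighting followed by an $\varepsilon$-net argument is standard in geometric covering [HW87, BG95]. Describing a distribution by a few multiplicative updates appears in work on regularity and on private data release [TTV09, HR10]. Our extension to norms uses filtering [LV92] and the round-or-cut method, which [CN18] applied to center problems.

## 2 Preliminaries

**Basic notation.** Logarithms are natural, $x^+=\max\{x,0\}$, and $\log^+x=(\log x)^+$. Inequalities between distributions are coordinatewise. Sums such as $\sum p\log(p/q)$ range over outcomes, and terms with $p=0$ vanish.

We count real arithmetic, elementary functions and binomial draws as unit operations. In particular, the histogram of any number of independent outcomes can be drawn in $O(d)$ operations.

**Divergences.** Let $H(p,q)=\sum(\sqrt p-\sqrt q)^2$. We use that $\sqrt H$ is a metric, that $H$ and $\mathrm{KL}$ are convex in each argument, and that $H\le \mathrm{KL}$.

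Write $\mathrm{KL}(p\|q)=\sum\big(p\log(p/q)-p+q\big)$. Every term is nonnegative and at least $p\log(p/(eq))$. Also, $p>4q$ implies $p\le4(\sqrt p-\sqrt q)^2$. Therefore
$$\sum p\log^+\frac{p}{eq}\le \mathrm{KL}(p\|q),\qquad\qquad \sum_{p>4q}p\le 4H(p,q).\tag{1}$$

The next lemma says that KL divergence is much larger than $H$ only where likelihood ratios are large.

**Lemma 2.** *For distributions $p,c$ and any $\Lambda\ge e$,*
$$\mathrm{KL}(p\|c)\le 9\log\Lambda\cdot H(p,c)+\sum p\log^+\frac{p}{\Lambda c}.$$

*Proof.* Where $p\le4c$, the term $p\log(p/c)-p+c$ is at most $(p-c)^2/c\le9(\sqrt p-\sqrt c)^2$. Where $p>4c$, it is at most
$$p\log(p/c)\le4\log\Lambda\,(\sqrt p-\sqrt c)^2+p\log^+(p/(\Lambda c)).\qquad∎$$

**Parameters.** Fix a sufficiently large absolute constant $G_0$, and set
$$G=\max\{G_0,\sqrt{\log k}\},\qquad R=e^G,\qquad\gamma=R^{-3},\qquad M=\lceil R^4\rceil.$$
We use $\log k\le G^2$ and $G\ge G_0$ freely. Note that $R$ is polynomial in $k$. At the cost of a factor of two, we assume that all targets are powers of two.

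**Witnesses.** A *witness* is a set $U\subseteq[n]$, a partition of $U$ into at most $k$ *clusters* $T$, and distributions $\mu_T$ with $\mathrm{KL}(p_i\|\mu_T)\le t_i$ for all $i\in T$. Theorem 1 assumes a witness with $U=[n]$. Partial witnesses are needed for norm objectives. The algorithm never sees a witness.

## 3 Locating the centers

A *site* is a pair $A=(a,r)$, where $a$ is a distribution and $r>0$. A center built at this site will satisfy $H(c,a)=O(r)$. Points with targets far above $r$ can therefore influence it only slightly. The following definition identifies the points for which a slight influence is enough.

**Definition (Near and absorbed).** Suppose that $r\le t_i$ and $H(p_i,a)\le9t_i$. Point $i$ is *near* the site $(a,r)$ if $t_i\le Rr$. It is *absorbed* by the site if
$$\sum_{p_i>Ra}p_i\cdot\min\Big\{\log\frac{p_i}{a},\;G^2+2\log\frac{t_i}{r}\Big\}\le6Gt_i.\tag{2}$$

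**Lemma 3.** *Suppose that $\mathrm{KL}(p_i\|\mu)\le t_i$ and $H(\mu,a)\le\rho$, where $r\le\rho\le R^2r$ and $t_i\ge R\rho$. Then $(a,r)$ absorbs $i$.*

*Proof.* Write $p=p_i$ and $t=t_i$. Clearly $r\le t$ and $H(p,a)\le4t$. Let $Z=\{\mu>4a\}$, so that $\mu(Z)\le4\rho$ by (1).

Outside $Z$, an outcome with $p>Ra$ satisfies
$$\log\frac{p}{e\mu}\ge\log\frac pa-\log(4e)\ge\frac12\log\frac pa.$$
By (1), these outcomes contribute at most $2t$ to (2).

Let $\lambda=\log(t/\rho)\ge G$. Since $\log(ex)\le x$,
$$\lambda p=p\log\frac{p}{e\mu}+p\log\frac{e\cdot e^\lambda\mu}{p}\le p\log^+\frac p{e\mu}+e^\lambda\mu.$$
Summing over $Z$ gives $\lambda\,p(Z)\le5t$. Also $\log(t/r)\le\lambda+2G\le3\lambda$. So $Z$ contributes at most $(5t/\lambda)(G^2+6\lambda)\le5Gt+30t$. The total is at most $6Gt$. ∎

**Opening sites.** Scan the points in order of nondecreasing target. If point $j$ is neither near nor absorbed by an existing site, it *opens* the site $(p_j,t_j)$. Let $S$ be the final set of sites. We identify each site with the point that opened it.

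Call a point *unresolved* if no site of $S$ absorbs it. A site absorbs its own point, so every unresolved point is near some site. Say that $i$ *fits* $(a,r)$ if
$$r/64\le t_i\le R^3r\qquad\text{and}\qquad H(p_i,a)\le81t_i.$$

The next lemma shows that a site can be crowded only when many clusters have opened no site. Those clusters will pay for extra centers at the crowded sites.

**Lemma 4.** *Fix a witness, and let $u=|U\cap S|$.*

1. *Each cluster opens at most one site. In particular, $u\le k$.*
2. *The unresolved members of a cluster have at most $2G$ distinct targets.*
3. *Each cluster with unresolved members can be given a host site that all those members fit, so that the numbers $m_A$ of clusters hosted at each site $A$ satisfy $\sum_A(m_A-4)^+\le k-u$.*

*Proof.* Suppose that $j\in T$ opens a site. A later $i\in T$ has $H(p_i,p_j)\le4t_i$, so it is near that site if $t_i\le Rt_j$. If $t_i\ge Rt_j$, it is absorbed, by Lemma 3 with $\rho=t_j$. This proves the first claim.

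Let $t_*$ be the smallest target of an unresolved member of $T$, and let $A_T=(a,r)$ be a site that this member is near. Then $r\le t_*\le Rr$ and $H(\mu_T,a)\le16t_*$. By Lemma 3,
$$A_T\text{ absorbs every }i\in T\text{ with }t_i\ge16Rt_*.\tag{3}$$
So the unresolved targets in $T$ are powers of two in $[t_*,16Rt_*)$, which proves the second claim.

We choose the host in one of two ways.

- If some $j\in T$ opened a site and $t_j\le64t_*$, that site is the host. An unresolved $i\in T$ has $t_j/64\le t_i<Rt_j$ and $\sqrt{H(p_i,p_j)}\le\sqrt{t_i}+\sqrt{t_j}\le9\sqrt{t_i}$. So it fits.
- Otherwise $A_T$ is the host. An unresolved $i\in T$ has $r\le t_i<16R^2r$ and $\sqrt{H(p_i,a)}\le5\sqrt{t_i}$. So it fits.

A site $A=(a,r)$ hosts at most one cluster of the first kind. Consider a cluster of the second kind that is hosted at $A$, and in which some $j$ opened a site. Then $t_j>64t_*>r$, so $A$ existed when $j$ was scanned. By (3), $t_j<16Rt_*<R^3r$. Moreover,
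$$\sqrt{H(p_j,a)}\le\sqrt{t_j}+4\sqrt{t_*}\le\tfrac32\sqrt{t_j}.$$
If $j$ and a later $j'$ come from two such clusters, then $H(p_j,p_{j'})\le9t_{j'}$. Since $j'$ was not near the site of $j$, we must have $t_{j'}>Rt_j$. The interval $(r,R^3r)$ holds at most three such targets.

Thus each site hosts at most four clusters that opened a site. At most $k-u$ clusters opened none, which proves the third claim. ∎

## 4 The value of a few outcomes

For this section and the next, fix an integer $b\ge0$ with $|S|+b\le2k$. We aim to build $|S|+b$ centers. We first find candidates that help a small fraction of the points under any weighting. We then combine these into a short list that helps everyone.

### 4.1 Candidates from refinements

A *proposal* is a triple $(A,t,q)$ consisting of a site, a target value and a distribution. It *covers* an unresolved point $i$ if $t_i=t$, the point fits $A$, and $\mathrm{KL}(p_i\|q)\le6Gt$. We discard proposals that cover no point. Every remaining proposal at a site $(a,r)$ then satisfies
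$$r/64\le t\le R^3r,\qquad H(q,a)\le12Gt+162t\le R^4r.\tag{4}$$

A set of proposals is *balanced* if the numbers $n_A$ of its proposals at each site satisfy $\sum_A(n_A-4)^+\le4b$. A balanced set has at most $4(|S|+b)\le8k$ elements.

Balanced sets form a matroid, namely the union of a partition matroid and a uniform matroid. The greedy algorithm attains at least half the maximum of a nonnegative monotone submodular function over a matroid [FNW78]. Covered weight is such a function.

> **Algorithm 1: `refine`$(\pi)$**
>
> **Given:** a distribution $\pi$ on $[n]$ with full support.
>
> 1. For each target value $t$, let $\pi_t$ be $\pi$ conditioned on $t_i=t$, and let $j=\lceil G/t\rceil$. Build a list $Q_t$ by repeating the following $8k$ times.
>    - Draw $X\sim\pi_t$, draw $\tau$ uniformly from $\{0,\dots,j-1\}$, and draw $Y_1,\dots,Y_\tau$ independently from $p_X$.
>    - Add to $Q_t$ the prediction
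> $$q=\frac{\sum_l\pi_t(l)\,p_l(Y_1)\cdots p_l(Y_\tau)\;p_l}{\sum_l\pi_t(l)\,p_l(Y_1)\cdots p_l(Y_\tau)}.$$
> 2. Among the proposals $(A,t,q)$ with $A\in S$ and $q\in Q_t$, greedily choose a balanced set $\mathcal P$ to maximize the $\pi$-weight of the unresolved points covered.
>
> **Output:** $\mathcal P$ and the lists $Q_t$.

A run of `refine` *covers* an unresolved point if some proposal in $\mathcal P$ does. It covers an absorbed point $i$ if $\mathrm{KL}(p_i\|q)\le6Gt_i$ for some $q\in Q_{t_i}$.

**Lemma 5.** *Suppose that some witness has $\pi(U)\ge1/2$ and $k-|U\cap S|\le4b$. Then, with probability at least $\gamma$, a run of `refine` covers $\pi$-weight at least $\gamma$.*

*Proof.* Split each cluster into *cells*, according to the target and to whether the point is unresolved. There are at most $2k$ cells for each target. Call a cell $V$ with target $t$ *heavy* if $\pi_t(V)\ge1/(8k)$. The other cells have total weight at most $1/4$, so heavy cells have total weight at least $1/4$.

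Fix a heavy cell $V\subseteq T$. Consider one repetition of Step 1, conditioned on $X\in V$. Let $P_t$ and $P_V$ be the mixtures of the laws $p_l^{\otimes j}$ under $\pi_t$ and under $\pi$ conditioned on $V$. Then $P_t\ge P_V/(8k)$. The prediction $q$ is the conditional law of the next outcome under $P_t$. By the chain rule,
$$\begin{aligned}
j\cdot\mathbb E\,\mathrm{KL}(p_X\|q)&=\mathbb E\,\mathrm{KL}(p_X^{\otimes j}\|P_t)\\
&\le\log(8k)+\mathbb E\,\mathrm{KL}(p_X^{\otimes j}\|P_V)\\
&\le\log(8k)+\mathbb E\,\mathrm{KL}(p_X^{\otimes j}\|\mu_T^{\otimes j})\;\le\;2G^2+jt.
\end{aligned}$$
The third line uses that a mixture minimizes the average divergence from its components. Hence $\mathbb E\,\mathrm{KL}(p_X\|q)\le3Gt$, and the event $\mathrm{KL}(p_X\|q)\le6Gt$ has probability at least $1/2$.

Let $O=(\tau,Y_1,\dots,Y_\tau)$. Comparing again with $\mu_T$, the mutual information satisfies $I(X;O)\le(j-1)t\le G$. Let $x$ be the probability of the same event when $X$ is replaced by an independent copy. Data processing gives
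$$\tfrac12\log(1/x)-\log2\le I(X;O)\le G,$$
so $x\ge1/(4R^2)$.

With probability at least $1/2$, one of the $8k$ repetitions has $X\in V$. Let $q_V$ be the prediction from the first such repetition. The points $i\in V$ with $\mathrm{KL}(p_i\|q_V)\le6Gt$ have expected weight at least $\pi(V)/(8R^2)$, where we count zero if $q_V$ is undefined.

Now select every heavy absorbed cell, and from each cluster the heavy unresolved cell of largest weight, if any. By Lemma 4(2), the selected cells have weight at least $1/(8G)$. For each selected unresolved cell, propose $q_V$ at the host of its cluster. By Lemma 4(3), these proposals form a balanced set, and the points of each cell fit its host.

The greedy step loses at most a factor of two. So the expected covered weight is at least $1/(128GR^2)\ge2\gamma$. The covered weight is at most $1$, and the lemma follows. ∎

**Covering every point often.** Give every point weight $1$, and perform $N=\lceil4\log(2n)/\gamma\rceil$ rounds. In each round, let $\pi$ be the normalized weights, and repeat `refine`$(\pi)$ until a run covers weight at least $\gamma$. Keep that run, and halve the weights of the points it covers. For a failure parameter $\eta$, if $\lceil\log(2N/\eta)/\gamma\rceil$ repetitions all fail, stop and *return $\pi$*.

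Suppose that all rounds succeed, and that point $i$ is covered in $N_i$ of them. Its final weight is at most the total weight, so $2^{-N_i}\le n(1-\gamma/2)^N$. Therefore
$$N_i\ge\gamma N/4\qquad\text{for every }i.\tag{5}$$

### 4.2 Removing the dependence on $n$

The number of rounds grows with $n$, so we cannot afford to merge all their proposals. We show that $M$ random rounds suffice if the requirement is relaxed.

**Definition (Serving).** A proposal $((a,r),t,q)$ *serves* point $i$ if $t_i=t$, $H(p_i,a)\le729t$, and
$$\sum p_i\cdot\min\Big\{G^2,\ \log^+\frac{p_i}{30q}\Big\}\le102Gt.\tag{6}$$

**Lemma 6.** *Suppose that (5) holds. Choose $M$ rounds independently and uniformly. With probability at least $1/2$, every unresolved point is served by a proposal from one of the chosen balanced sets.*

The proof rests on the following count, which does not involve $n$ or $d$.

**Lemma 7.** *For any list of $m$ proposals, there is a family $\mathcal W$ of at most $m(2m+1)^{G^2/2}$ sublists with the following property. For each point $i$ covered by the list, some $W\in\mathcal W$ contains every proposal that covers $i$, and only proposals that serve $i$.*

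**Proofs.** We prove Lemma 7 and then Lemma 6.

*Proof of Lemma 7.* Let $((a_0,r_0),t,q_0)$ cover $i$, and write $p=p_i$. For each proposal in the list with target $t$ and distribution $q$, define a test on the support of $q_0$:
$$\psi_q=\min\Big\{1,\ \frac1{G^2}\log^+\frac{q_0}{4eq}\Big\}.$$
Let $\delta=12t/G$. If the proposal covers $i$, then (1) gives
$$G^2\,\mathbb E_p\psi_q\le\sum p\log^+\frac p{eq}+\sum p\log^+\frac{q_0}{4p}\le\mathrm{KL}(p\|q)+H(p,q_0)\le12Gt,$$
so $\mathbb E_p\psi_q\le\delta$. Conversely, suppose that $\mathbb E_p\psi_q\le8\delta$. Since $4e^2<30$, the left side of (6) is at most
$$\sum p\log^+\frac p{eq_0}+G^2\,\mathbb E_p\psi_q\le6Gt+96Gt,$$
so (6) holds.

We build a distribution $w$ that imitates $p$ on these tests. Start from $w=q_0$, and apply either of the following updates while possible.

- If a test has $\mathbb E_p\psi\le\delta$ and $\mathbb E_w\psi>4\delta$, multiply $w$ by $e^{-\psi}$ and normalize. Then $\mathrm{KL}(p\|w)$ changes by
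$$\mathbb E_p\psi+\log\mathbb E_we^{-\psi}\le\delta-4(1-1/e)\delta<-\delta.$$
- If a test has $\mathbb E_p\psi>8\delta$ and $\mathbb E_w\psi\le4\delta$, multiply $w$ by $e^{\psi}$ and normalize. The change is
$$-\mathbb E_p\psi+\log\mathbb E_we^{\psi}\le-8\delta+4(e-1)\delta<-\delta.$$

Initially $\mathrm{KL}(p\|w)\le6Gt$, so there are at most $G^2/2$ updates.

For the final $w$, let $W$ consist of the proposals $((a,r),t,q)$ with $\mathbb E_w\psi_q\le4\delta$ and $H(a,a_0)\le324t$. A proposal covering $i$ meets the first condition because no update applies. It meets the second because $i$ fits both sites. Conversely, a proposal in $W$ has $\mathbb E_p\psi_q\le8\delta$ and $\sqrt{H(p,a)}\le27\sqrt t$, so it serves $i$.

Finally, $W$ is determined by the initial proposal and the sequence of signed updates. This gives the count. ∎

*Proof of Lemma 6.* Draw a second, independent sample of $M$ rounds. Suppose that the first sample leaves an unresolved point unserved, and fix such a point. By (5), the number of rounds in the second sample that cover it is binomial with mean at least $R/4$. By Chebyshev's inequality, it is at least $R/8$ with probability at least $1/2$.

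Apply Lemma 7 to the concatenation of all $2M$ balanced sets. Here $m\le16kM$, so $|\mathcal W|\le e^{O(G^4)}$. In the event above, some $W\in\mathcal W$ meets at least $R/8$ sets of the second sample and no set of the first.

Pair the two samples by index, and condition on the unordered pairs. This fixes $\mathcal W$, while the order within each pair remains uniform. A given $W$ has the stated property with probability at most $2^{-R/8}$. So the first sample fails with probability at most $2e^{O(G^4)}2^{-R/8}\le1/2$. ∎

Serving can be checked directly, so we repeat the sampling until it succeeds.

## 5 A mechanism for merging candidates

We now turn the sampled proposals into centers. Each center has three parts. The site keeps it close to its points in Hellinger distance. The proposals give most of the accuracy. A light *reserve*, made from all the lists $Q_t$, pays for the truncations in (2) and (6).

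> **Algorithm 2: `merge`**
>
> **Given:** the $M$ sampled balanced sets, and the lists $Q_t$ from all $N$ rounds.
>
> For each site $A=(a,r)$:
>
> 1. For each target value $t\ge r/64$, take the $8kN$ members of the lists $Q_t$. Replace by $a$ each member $q$ with $H(q,a)>13Gt$. Let $\nu_t$ be their average.
> 2. Split the $n_A$ sampled proposals at $A$ into $\max\{1,\lceil n_A/(8M)\rceil\}$ groups of size at most $8M$.
> 3. For each group, let $\bar q$ be the average of its distributions, or $a$ if it is empty. Output the center
> $$c=\theta a+R^{-4}\bar q+\frac1R\sum_{t\ge r/64}\Big(\frac rt\Big)^2\nu_t,$$
> where $\theta$ makes the coefficients sum to one.

**Lemma 8.** *Suppose that (5) holds, and that the sampled proposals serve every unresolved point. Then `merge` outputs at most $|S|+b$ centers, and every point has loss $O(G)\cdot t_i$.*

*Proof.* Summing over the $M$ balanced sets gives $\sum_A(n_A-4M)^+\le4Mb$. Site $A$ has at most $1+(n_A-4M)^+/(4M)$ groups. So there are at most $|S|+b$ centers.

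Targets are powers of two, so $\sum_{t\ge r/64}r/t\le128$ and $\sum_{t\ge r/64}(r/t)^2\le128^2$. Thus $\theta\ge1/2$. By (4) and convexity,
$$H(c,a)\le r+13G\cdot128\,r/R\le2r.$$

Fix a point $i$, and write $p=p_i$ and $t=t_i$. If $i$ is unresolved, use the center of a group containing a proposal that serves it. Otherwise, use any center at a site that absorbs it. In both cases $t\ge r/64$ and $H(p,a)\le729t$. Hence $H(p,c)=O(t)$.

Each round that covers $i$ supplies some $q\in Q_t$ with $\mathrm{KL}(p\|q)\le6Gt$. Such a $q$ has $H(q,a)\le12Gt+1458t\le13Gt$, so Step 1 does not replace it. Let $\mu$ be the average of one such $q$ from each covering round. By convexity and (5),
$$\mathrm{KL}(p\|\mu)\le6Gt,\qquad\nu_t\ge\frac{\gamma}{32k}\,\mu.$$
Put $\Lambda=R^{11}$ and $v=\log^+(p/(\Lambda c))$. The reserve gives
$$\Lambda c\ge\frac{R^6}{k}\Big(\frac rt\Big)^2e\mu.\tag{7}$$

Suppose that $i$ is unresolved, and is served by a proposal with distribution $q$. Then $\Lambda c\ge R^7q/(8M)\ge30q$. Also $t\le R^3r$, so (7) gives $\Lambda c\ge e\mu/k$. Therefore
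$$v\le\log^+\frac p{e\mu}+\min\Big\{G^2,\ \log^+\frac p{30q}\Big\}.$$

Suppose instead that $i$ is absorbed. Since $\Lambda c\ge Ra$, we have $v=0$ wherever $p\le Ra$. Elsewhere, this bound and (7) give
$$v\le\log^+\frac p{e\mu}+\min\Big\{\log\frac pa,\ G^2+2\log\frac tr\Big\}.$$

By (1), together with (6) or (2), we get $\sum pv\le108Gt$ in both cases. Lemma 2 now yields
$$\mathrm{KL}(p\|c)\le99G\cdot H(p,c)+108Gt=O(Gt).\qquad∎$$

The following proposition collects the three stages. It does not assume that the targets are achievable.

**Proposition 9.** *Suppose that $b\ge0$ and $|S|+b\le2k$. In time polynomial in $n$, $d$ and $\log(1/\eta)$, and with probability at least $1-\eta$, we obtain one of the following:*

- *at most $|S|+b$ centers with $\ell_i\le O(G)\cdot t_i$ for all $i$;*
- *a distribution $\pi$ such that every witness with $k-|U\cap S|\le4b$ has $\pi(U)<1/2$.*

*Proof.* By Lemma 5, each of the $N$ rounds returns a $\pi$ without the stated property with probability at most $\eta/(2N)$. If no round returns a distribution, then (5) holds. By Lemma 6, $\lceil\log_2(2/\eta)\rceil$ attempts at sampling all fail with probability at most $\eta/2$. Once an attempt succeeds, Lemma 8 applies. ∎

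*Proof of Theorem 1.* There is a witness with $U=[n]$, so $|S|\le k$ by Lemma 4. Take $b=k-|S|$. This witness rules out the second outcome of Proposition 9. ∎

**Minimizing the maximum loss.** If there are at most $k$ distinct points, all losses can be made zero. Otherwise, let $h$ be the smallest positive value of $H(p_i,p_l)$. In any solution with $k$ centers, two distinct points share a center, so some loss is at least $h/4$. The average of all points gives every point loss at most $\log n$.

**Corollary 10.** *For any weights $w_i>0$, the minimum of $\max_iw_i\ell_i(C)$ over sets of $k$ centers can be approximated within $O(\sqrt{\log k})$ in randomized polynomial time.*

*Proof.* The optimum lies between $(h/4)\min_iw_i$ and $(\log n)\max_iw_i$. Try a doubling sequence of values $s$ across this range, and apply Theorem 1 with $t_i=s/w_i$. Keep the best solution found. The number of values is polynomial in the input length. ∎

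**Choosing the targets.** For other objectives, we must search for the targets themselves. The second outcome of Proposition 9 guides this search. Let $\|\cdot\|$ be a monotone norm on $\mathbb R^n$, given by a value and subgradient oracle. Assume that $\|x\|_\infty/L\le\|x\|\le L\|x\|_\infty$ for a given number $L$ of polynomial bit length.

**Theorem 11.** *Let $0<\varepsilon\le1$, and let $\mathrm{OPT}$ be the minimum of $\|\ell(C)\|$ over sets of $k$ centers. A randomized polynomial-time algorithm finds, with high probability, $\lceil(1+\varepsilon)k\rceil$ centers with $\|\ell\|\le O(\sqrt{\log k}/\varepsilon)\cdot\mathrm{OPT}$.*

*Proof.* We may assume that $h/(4L)\le\mathrm{OPT}\le L\log n$. Let $\mathcal T$ be a range of powers of two extending from below $h/(4L^2)$ to above $L^2\log n$. Round the optimal losses up into $\mathcal T$. The resulting vector $\ell^*$ has $\|\ell^*\|\le3\,\mathrm{OPT}$. By trying powers of two, we may assume that we know a number $B\in[4\,\mathrm{OPT},8\,\mathrm{OPT}]$.

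Put $k'=\lceil(1+\varepsilon)k\rceil\le2k$ and $\alpha=\varepsilon/4$, so that $(1-\alpha)k'\ge(1+\varepsilon/2)k$.

We run the ellipsoid method over vectors $z$ that assign each point $i$ a probability distribution $(z_{it})_{t\in\mathcal T}$, subject to
$$\Big\|\Big(\sum_tt\,z_{it}\Big)_{i\in[n]}\Big\|\le B.$$
Let $z^*$ put all the mass of each point $i$ on $\ell_i^*$.

Given a query $z$ that meets these constraints, let $t_i$ be the least $t$ with $\sum_{t'\le t}z_{it'}\ge1-\alpha$. Then $\alpha t_i\le\sum_ttz_{it}$, so the vector of targets has norm at most $B/\alpha$. Define the linear forms $x_i(z')=\sum_{t\le t_i}z'_{it}$. We have $x_i(z)\ge1-\alpha$. Moreover, $x(z^*)$ is the indicator of $U=\{i:\ell_i^*\le t_i\}$, which forms a witness with the optimal centers. Open sites $S$ for these targets.

Suppose first that $|S|\ge k'$. By Lemma 4, $z^*$ satisfies $\sum_{j\in S}x_j\le k$. The query violates this inequality by at least $\varepsilon k/2$.

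Otherwise, apply Proposition 9 with $b=k'-|S|\ge1$. If it returns centers, their losses have norm $O(GB/\alpha)$, and we are done. If it returns $\pi$, then $z^*$ satisfies
$$\sum_i\pi(i)\,x_i\le\frac12+\frac{k-\sum_{j\in S}x_j}{8b}.\tag{8}$$
Indeed, the numerator at $z^*$ is $k-|U\cap S|\ge0$. If it is at most $4b$, the left side is below $1/2$. If not, the right side exceeds $1$.

At the query, the left side of (8) is at least $3/4$. The numerator is at most $k-(1-\alpha)|S|\le(1-\alpha)b$, so the right side is at most $5/8$. Thus the query violates (8) by at least $1/8$.

In either case, relax the inequality by half of its guaranteed violation, and use it as a cut. These cuts have bounded coefficients. Together with the norm constraint, they hold at every point of the product of simplices within distance $2^{-\mathrm{poly}}$ of $z^*$. So the ellipsoid method can make only polynomially many cuts before centers are returned. We choose $\eta$ small enough for a union bound over the calls to Proposition 9. ∎

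## 6 Discussion

The factor $\sqrt{\log k}$ comes from one trade-off. More observations give more informative predictions, but they also give more predictions to merge. The other steps keep this trade-off intact when there are many points and their targets differ widely.

**Overlapping subpopulations.** For any family of subpopulations that covers the points, the largest average loss is a monotone norm. Theorem 11 therefore bounds the information lost by the worst-off subpopulation. The ratio does not depend on the number of subpopulations or on how they overlap.

**Choosing the number of centers.** Theorem 1 and Corollary 10 use only $k$ centers. The extra centers in Theorem 11 arise solely from the search for targets. We do not know for which norms they can be avoided.

**Conclusion.** Any individual loss guarantees that $k$ centers can provide can be matched efficiently up to $O(\sqrt{\log k})$, on the whole simplex. Whether a smaller ratio is possible for the maximum loss remains open.
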